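# Loss Minimizing Audits: Deterring Selfish Employees Without Knowing Their Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—An organization audits its employees in order to deter violations. Against a selfish employee, however, both regret minimizing audits and fixed randomized audits incur a loss that grows linearly with the number $T$ of audit cycles. We give a mechanism whose total loss, counting every inspection and every violation, is $\tilde O(\sqrt T)$. The mechanism does not know the employee's incentives. They may change over time, interact across cycles and depend on private foreknowledge. We assume that her utility has polynomial range and that a caught violation leaves her worse off than compliance or an undetected violation. We prove a lower bound that matches up to logarithmic factors, also for employees who optimize only approximately. We then treat $n$ separately acting employees, of whom $b$ are adversarial and the rest selfish or honest, when only $B$ can be inspected per cycle. For $B\ge(b+1)\ln T$, the optimal loss is the cost of always inspecting the adversarial employees plus $\tilde\Theta(\min\{T,\sqrt T+n/B\})$ per employee. This settles a natural form of a problem left open by Blocki, Christin, Datta and Sinha.**

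## I. Introduction

Hospitals let their staff open patient records freely and rely on audits to control misuse. Blocki, Christin, Datta and Sinha [1] modeled this practice as a repeated game. They gave a mechanism with low regret against an adversary who controls every employee. They left open what can be achieved when, as in the BAR model of distributed computing [2], only some employees are adversarial and the others are selfish or well-behaved.

Selfish employees can be deterred. Regret gives no credit for deterrence, because it compares audit strategies on a fixed sequence of violations. Stackelberg audit games [3], [4] do capture deterrence, but they require the employees' utilities and pay for deterrence again in every cycle.

Economists have long known that enforcement is cheaper when offenders are threatened with future inspections [5]–[7]. Their schemes assume that the temptation to violate is the same in every period. Privacy violations do not follow this pattern: a celebrity is discharged, or a custody dispute ends. An employee who knows that her opportunity is about to pass has no reason to fear future inspections. The organization does not know this, and still pays to carry out its threat.

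Our first contribution is an **audit mechanism** that overcomes this difficulty for a very general class of utilities. Our second is a **lower bound** showing that its tradeoff between inspections and violations is optimal up to logarithmic factors. Our third is a rule for **sharing a budget** among adversarial, selfish and honest employees without knowing who is who.

### A. Overview of Results

*Adversary model:* An employee performs $U$ tasks per round. A selfish employee maximizes, up to an error $\eta$, the expectation of a utility of her entire history. Being caught costs her at least one unit, and the utility has range $M$. Our bounds depend on her only through

$$\Lambda=\ln(1+M/U)+\eta/U .$$

For an exact optimizer whose gains per violation are polynomial in $T$, we have $\Lambda=O(\ln T)$.

*Defender model:* The defender decides which of the current tasks to inspect. It cannot pay employees, dismiss them or raise the sanction.

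*Audit mechanism:* The employee stands on a ladder. On higher rungs she is inspected less often. A detected violation may move her down, and the passage of time moves her up. With tolerance $\epsilon$, the mechanism misses at most $\epsilon UT$ violations in expectation, whatever she does. If she is selfish, it makes only $\tilde O(U\Lambda/\epsilon)$ inspections in the whole game (Theorem 1). Its total loss is therefore $\tilde O(U\sqrt{T\Lambda})$. These guarantees cover every approximate best response.

*Optimality:* Every mechanism with a small tolerance $\epsilon$ needs $\tilde\Omega(U\min\{T,\Lambda/\epsilon\})$ inspections (Theorem 2).

*Budgets:* When demand for inspections is high, we let employees climb faster. A hard budget in each round then costs no more, up to logarithmic factors, than the same budget on average (Theorems 3 and 4).

Section II gives the model, Section III the mechanisms and theorems, and Section IV their consequences and limits. Section V introduces the main tool and Section VI outlines the proofs. Sections VII and VIII cover related work and open questions. Complete proofs are in the appendix.

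## II. Model

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln T$. Implied constants may depend on the cost parameters defined below. We begin with one employee.

**Players:** The defender commits to a randomized mechanism. The employee knows the mechanism but not its coins.

**Round of play:** There are $T\ge3$ rounds. Each has $U$ tasks, labeled $1,\dots,U$. Labels may encode types, such as celebrity and ordinary records. At the start of a round, the players may exchange messages from finite sets.

**Action space:** In round $t$, the employee chooses the set $V_t$ of tasks that are violations. Simultaneously, the defender chooses the set $S_t$ of tasks to inspect.

**Violation detection:** Inspection is perfect, and both players learn $O_t=V_t\cap S_t$. A missed violation is exposed externally with probability $p$. Our mechanisms ignore external reports. Our lower bounds hold even if the defender is shown all of $V_t$ after round $t$.

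**Loss function:** Let

$$\mathsf{Insp}=E\sum_t|S_t|,\qquad \mathsf{Caught}=E\sum_t|O_t|,\qquad \mathsf{Miss}=E\sum_t|V_t\setminus S_t| .$$

We use the linear loss of the running example in [1]:

$$\mathsf{Loss}=C\cdot\mathsf{Insp}+R_{int}\cdot\mathsf{Caught}+pR_{ext}\cdot\mathsf{Miss},$$

where $C>0$, $pR_{ext}>0$ and $R_{int}\ge0$. Since $\mathsf{Caught}\le\mathsf{Insp}$, the loss is within constant factors of $\mathsf{Insp}+\mathsf{Miss}$.

**Employee's utility:** A state of the world $\omega$ is drawn from an arbitrary distribution, independently of the defender's coins. In each round the employee also takes a *side action* $a_t$, which stands for anything else she does. Each round opens with a private signal to her, a function of $\omega$ and her earlier side actions. Signals and side actions lie in finite sets. Her utility is a measurable function

$$u\big(\omega,(a_t,V_t,O_t)_{t\le T}\big).$$

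It includes any expected penalty from external detection.

**Definition 1.** *An employee is $(M,\eta)$-selfish if the following hold.*

1. *For every $t$ and every task $k\in O_t$, deleting $k$ from $O_t$ raises $u$ by at least $1$. So does deleting $k$ from both $O_t$ and $V_t$.*
2. *The values of $u$ lie in an interval of length $M$.*
3. *Her expected utility is within $\eta$ of the largest she can obtain against the mechanism.*

The first condition says that a caught violation is worse for her than an uncaught one, and worse than compliance. It implies $M\ge UT$, which we assume throughout. Hence $\Lambda\ge\ln(1+T)$.

For example, a nurse may gain $g_t(\omega)\in[0,G]$ from each undetected improper access on day $t$, and lose $1$ for each detected one. She may know the whole sequence $g_t$ in advance or learn it gradually. Here $M=(G+1)UT$. The definition also allows satiation, habit, and schemes that pay off only if several accesses all go undetected.

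An *honest* employee never violates. A *Byzantine* employee follows an arbitrary adaptive strategy.

**Many employees:** With $n$ employees, losses add up, and the defender may inspect at most $BU$ tasks per round for an integer $B\ge1$. The employees share $\omega$, so their temptations and plans can be correlated arbitrarily. During the game each sees only her own signals, her own outcomes and her own messages from the defender. A selfish employee's utility depends on $\omega$ and her own history. Condition 3 refers to the actual strategies of the others. The *worst-case loss* of a mechanism is the supremum over all such populations and strategies.

## III. Audit Mechanism and Property

### A. Audit Mechanism

The mechanism has a tolerance $\epsilon\in(0,1]$ and a floor $\xi\in[1/T,1/e]$. Set

$$\ell=\ln\frac1\xi,\qquad \beta=\frac1{4\ell},\qquad \alpha=\beta-\beta^2,\qquad J=\Big\lceil\frac{\ell}{\alpha}\Big\rceil .$$

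For an integer $j$, write $[j]_m=\min\{\max\{j,0\},m\}$. The inspection and promotion probabilities on rung $j$ are

$$x_j=(1-\beta)^{[j]_{J+1}},\qquad r_j=\frac{\epsilon}{9}\,e^{-\alpha[j]_J}.$$

**Algorithm 1** $\mathsf{LADDER}(\epsilon,\xi)$

- **Initialize:** Put the employee on rung $j=0$.
- **Inspect:** In each round, tell her $j$. With probability $x_j$ inspect all her tasks, and otherwise inspect none.
- **Update:** Move her to $j-1$ with probability $|O_t|/(3U)$, move her to $j+1$ with probability $r_j$, and otherwise leave her on $j$.

Both probabilities decay geometrically, and promotions decay slightly more slowly than inspections. This small difference drives the analysis.

To enforce a budget, we order the employees and make each one's tolerance grow exponentially with the load created by those before her.

**Algorithm 2** $\mathsf{SHARED}(\epsilon,B)$

- **Initialize:** Set $\lambda=\epsilon^{-1/B}$. Give each employee her own ladder, with $\xi=1/T$.
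- **Select:** At the start of round $t$, for $i=1,\dots,n$:
  1. Let $N_i$ be the number of employees among $1,\dots,i-1$ selected in this round.
  2. Set $\epsilon_{i,t}=\min\{1,\epsilon\lambda^{N_i}\}$. Call the round *open* for $i$ if $N_i<B$, and *closed* otherwise.
  3. Tell $i$ her rung $j$, her tolerance $\epsilon_{i,t}$ and whether the round is open.
  4. Secretly select $i$ with probability $x_j$, using an independent coin.
- **Inspect:** Inspect all tasks of each selected employee for whom the round is open.
- **Update:** Update ladder $i$ as in Algorithm 1, with tolerance $\epsilon_{i,t}$.

At most $B$ employees are inspected in any round. The mechanism stores one integer per employee.

### B. Property

**Theorem 1.** *Under $\mathsf{LADDER}(\epsilon,\xi)$, every employee has $\mathsf{Miss}\le\epsilon UT$. Every honest or $(M,\eta)$-selfish employee has*

$$\mathsf{Insp}\le\xi UT+\frac{720\,U\Lambda\ln^2(1/\xi)}{\epsilon}.$$

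**Remark 1.** *The mechanism does not use $M$ or $\eta$. Take $\xi=1/T$ and $\Lambda=O(\ln T)$. Then any fixed positive violation rate is enforced with $O(U\ln^3T)$ inspections in total.*

**Theorem 2.** *Let $M\ge12UT$, $0<\epsilon\le1/32$ and $k=\min\{T,\lfloor\ln(M/U)/\ln(12T)\rfloor\}$. Suppose a mechanism has $\mathsf{Miss}\le\epsilon UT$ and $\mathsf{Insp}\le I$ against every $(M,\eta)$-selfish employee. Then*

$$I\ge2^{-12}\min\Big\{UT,\ \frac{kU+\eta}{\epsilon}\Big\}.$$

**Corollary 1.** *Let $M\ge12UT$ and $\Lambda\le T/e$. The least worst-case loss against one $(M,\eta)$-selfish employee is*

$$\Omega\Big(U\sqrt{T\Lambda/\ln T}\Big)\qquad\text{and}\qquad O\Big(U\sqrt{T\Lambda}\,\ln(T/\Lambda)\Big).$$

In particular, the average loss can be made to vanish whenever $\ln(M/U)$ and $\eta/U$ are $o(T)$.

**Theorem 3.** *Suppose at most $b$ of $n$ employees are Byzantine and the rest are honest or $(M,\eta)$-selfish. Let $Z=720\Lambda\ln^2T$. Under $\mathsf{SHARED}(\epsilon,B)$, every employee has*

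$$\mathsf{Miss}\le2U\lambda^b\big(\epsilon T+(\lambda-1)nZ\big),$$

*and every honest or selfish employee has $\mathsf{Insp}\le UZ/\epsilon$.*

**Remark 2.** *Fix $n$, $U$ and any $B>b$, and let $\Lambda=O(\ln T)$. With $\epsilon=T^{-1/2}$, both bounds are $o(T)$. If $B<b$, the Byzantine employees can force a linear number of missed violations. The budget needed in the long run is thus determined by the number of Byzantine employees.*

**Theorem 4.** *Let $\eta=0$ and $12UT\le M\le UT^{O(1)}$. Assume $b\le n/2$, $B\ge(b+1)\ln T$ and $C+R_{int}\le pR_{ext}$. The least worst-case loss against $n$ employees, at most $b$ of them Byzantine, is*

$$b\,(C+R_{int})\,UT+\tilde\Theta\Big(nU\min\Big\{T,\ \sqrt T+\frac nB\Big\}\Big).$$

*$\mathsf{SHARED}$ attains the upper bound without knowing $b$.*

The assumption on costs says that inspecting a known violation is worthwhile.

## IV. Discussion

Fixed audits and regret minimizing audits cannot give these guarantees, even in the simplest case.

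**Proposition 1.** *Let an employee maximize the expected number of her missed violations minus the expected number of her caught ones.*

1. *If the sets $S_t$ are drawn secretly and independently from distributions fixed in advance, then $\mathsf{Insp}+\mathsf{Miss}\ge UT/2$.*
2. *Suppose that, against every behavior, the mechanism has expected total regret at most $\mathcal R$ relative to inspecting nothing. Then $\mathsf{Miss}\ge\pi\,(UT-4\mathcal R/C)$, where $\pi=\min\{1,C/(2pR_{ext})\}$.*

So a mechanism that deters must have linear regret against some behavior. It has to keep inspecting at times when the inspections find nothing. Against a Byzantine employee, the ladder guarantees instead that few violations are missed.

Theorem 1 extends to coalitions. Suppose several employees on independent copies of $\mathsf{LADDER}$ pool their information and are $\eta$-optimal for a joint utility of range $M$. Suppose also that condition 1 holds for each member's caught violations. Fix one member, regard the others' choices as side actions, and add the others' ladder coins to $\omega$. She is then $(M,\eta)$-selfish. Theorem 3, in contrast, needs the assumption that employees do not communicate during the game.

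The model includes the whitewashing attacker discussed in [1], who builds trust, violates and leaves. Her gains are simply zero after a time known only to her. It also includes impatience. Discounting the nurse's payoffs by a factor $\delta$ per round multiplies $M$ by at most $\delta^{-T}$. As $T$ grows, Corollary 1 gives a loss per task of $O\big(\sqrt{1-\delta}\,\ln\frac1{1-\delta}\big)$ for $\delta$ near $1$.

The results have several limits. The defender must be able to commit, and inspections must not accuse the innocent. An employee with mistaken beliefs is covered only through $\eta$. Our lower bounds do not address defenders who can reopen old rounds or impose very large sanctions [8]. Finally, we have not optimized the constants, and the inspection bound is informative only for long horizons.

## V. The Value of a Rung

We cannot compute the best response of an employee with an arbitrary utility. We instead track how much she would gain from standing one rung higher.

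In this section and the next, the signal of round $t$ may also announce a tolerance $\epsilon_t\in(0,1]$ and declare the round open or closed. Both are functions of $\omega$. The round uses $\epsilon_t$ in the formula for $r_j$, and a closed round has no inspection. $\mathsf{LADDER}$ is the case in which every round is open and $\epsilon_t=\epsilon$.

Let $j_t$ be the rung in round $t$. Let $h_t$ list her signals up to round $t$ and the triples $(a_s,V_s,O_s)$ for $s<t$. Given everything she has seen, the law of $\omega$ depends only on her signals and side actions. Thus $(h_t,j_t)$ is a state for her decision problem.

Let $W(h,j)$ be the largest expected final utility from history $h$ on rung $j$. It is defined by backward induction for every integer $j$ and every record of violations, reachable or not. Let $Q(h,j,a,V)$ be the same quantity when her next choice is $(a,V)$. Her mistake in round $t$ is

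$$\eta_t=W(h_t,j_t)-Q(h_t,j_t,a_t,V_t)\ge0 .$$

Since $E\,Q(h_t,j_t,a_t,V_t)=E\,W(h_{t+1},j_{t+1})$, the mistakes telescope, and $\sum_tE\eta_t\le\eta$. Define the *rung value*

$$m_t=3U+W(h_t,j_t+1)-W(h_t,j_t),\qquad 1\le t\le T+1 .$$

**Lemma 1.** *We have $3U\le m_t\le3U+M$. In an open round with $j_t\le0$, we have $\eta_t\ge|V_t|$.*

Let $\mathsf{down}_t$ be the event that she moves down from one of the rungs $1,\dots,J$ in round $t$. Let $\mathsf{up}_t$ be the event that she moves up from one of the rungs $0,\dots,J-1$.

**Lemma 2.** *In every round,*

$$E[\ln m_t-\ln m_{t+1}]+\frac{E\eta_t}{3U}\ \ge\ \ln(1+\beta)\Pr[\mathsf{down}_t]-\alpha\Pr[\mathsf{up}_t].$$

Informally, a saved rung earns compound interest. An employee one rung higher is demoted less often and also promoted less often. The first effect is larger, because $\ln(1+\beta)-\alpha\ge\beta^2/2$. Each trip down and back up therefore multiplies the worth of having saved a rung by about $e^{\beta^2/2}$. No rung is worth more than $M$, so an optimizer makes few such trips.

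## VI. Proof Outline

The upper bounds use two counting lemmas. Every demotion from a positive rung undoes an earlier promotion, which limits the violations of any employee.

**Lemma 3.** *For every behavior, the expected number of violations missed in open rounds is at most $U\,E\sum_t\epsilon_t$.*

Conversely, a rung with frequent inspections also has frequent promotions. Almost all promotions below rung $J$ are matched by demotions, and Lemma 2 limits the demotions.

**Lemma 4.** *For an honest or $(M,\eta)$-selfish employee,*

$$E\sum_t\epsilon_t\,x_{j_t}\mathbf 1\{j_t<J\}\le711\,\Lambda\ell^2 .$$

Theorem 1 follows at once. For Theorem 3, the fixed order ensures that no employee can influence her own tolerance. Lemma 4 then bounds the amount by which each selfish employee raises the tolerances of the others.

For the lower bounds, consider an employee whose temptation ends at a private time. She can imitate one whose temptation ends earlier and then violate once more. Unless the defender inspects for a long time after each possible ending, these extra gains add up.

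**Lemma 5.** *Let $0<\epsilon\le1/32$ and let $1\le k\le T$ be an integer. There are signals and a utility of range at most $U(12T)^k$, satisfying condition 1, with the following property. Against every mechanism, every optimal strategy has*

$$\mathsf{Miss}>\epsilon UT\qquad\text{or}\qquad\mathsf{Insp}\ge\frac U{64}\min\Big\{T,\frac k{32\epsilon}\Big\}.$$

## VII. Related Work

### A. Auditing in Computer Security

The rounds, budgets and loss function come from [1]. Its authors later studied equilibria with near-rational employees [9]. They also observed, in an example, that a regret minimizer can settle on low inspection and fail to deter [10]. Proposition 1 quantifies that observation. Their remedy, $k$-adaptive regret, compares with fixed experts while allowing the adversary to react within short windows.

Audit games [3], [4] compute the best single-round commitment for known utilities. Recent work learns audit policies online with regret against the best fixed policy [11], [12]. In our setting that benchmark itself has linear loss.

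### B. Dynamic Enforcement

The closest results are those of Greenberg [5] and Harrington [6], following Landsberger and Meilijson [7]. They sort agents into a few groups by past conduct. With stationary payoffs and patient agents, this can make both violations and inspections rare. The idea of enforcing compliance through future inspections is theirs. Solan and Zhao [13] find the optimal discounted scheme for two agents who share one inspector. We know of no earlier guarantee of sublinear total loss for unknown incentives that vary arbitrarily over time, and of no matching lower bound.

Dai, Blanchard and Jaillet [14] use logarithmically many audits to allocate a resource without money or priors. Their agents draw values independently from fixed distributions and can be excluded from future allocations. Their main guarantee holds at a particular equilibrium. Chassang's calibrated contracts [15] allow very general dynamic environments, but use payments and observed returns.

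Several of our tools are borrowed. Geometric ladders of sampling rates appear in the quality control plans of Lieberman and Solomon [16]. There, promotions follow clean inspections, so their rate is proportional to the inspection rate. Differencing the transition operator of a birth–death chain, as we do in Appendix A, is the calculation behind Siegmund duality [17]. Priority orders for scarce enforcement are studied by Kleiman and Kilmer [18], and exponential congestion prices come from online routing [19]. Lemma 5 uses the standard imitation argument for information rents [20].

## VIII. Conclusion and Future Work

A defender who knows almost nothing about a selfish employee can keep its total loss to $\tilde O(\sqrt T)$, and this rate is optimal. The guarantee extends to a workforce that includes Byzantine employees and shares a hard budget.

Three questions remain. The first is the exact power of the logarithm. The second is the optimal loss when $b\le B<(b+1)\ln T$. The third is what a hard budget permits when employees can communicate during the game.

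## Appendix

Appendices A and B analyze one ladder in the setting of Section V. Appendix C treats the shared budget, Appendix D proves the lower bounds, and Appendix E combines the two sides.

### A. The Value of a Rung

Fix a history $h$ and a choice $(a,V)$, and put $c=|V|/(3U)$. Let $F^0(j)$ be the expectation, over the next signal, of $W(h',j)$, where $h'$ extends $h$ by $(a,V,\emptyset)$ and that signal. Define $F^1$ in the same way from $(a,V,V)$, and $F^\emptyset$ from $(a,\emptyset,\emptyset)$.

**Claim 1.** *For every $j$, both $F^0(j)$ and $F^\emptyset(j)$ are at least $F^1(j)+|V|$.*

*Proof:* The three histories have the same signals and side actions. From the same rung, a given continuation strategy therefore produces the same joint law of $\omega$ and future play in all three. Use a continuation that is optimal for $F^1$, and apply condition 1 once for each task in $V$. ■

For a function $F$ on the integers, write

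$$\Delta F(j)=F(j+1)-F(j),\qquad RF(j)=F(j)+r_j\,\Delta F(j).$$

Then

$$\Delta RF(j)=(1-r_j)\Delta F(j)+r_{j+1}\Delta F(j+1).\tag{1}$$

Let $q_j$ be the inspection probability on rung $j$ in the current round. It is $x_j$ if the round is open and $0$ if it is closed. In both cases $q_{j+1}=(1-\beta_j)q_j$, where $\beta_j=\beta$ for $0\le j\le J$ and $\beta_j=0$ otherwise. Abbreviating $Q(j)=Q(h,j,a,V)$, the update rule gives

$$Q(j)=(1-q_j)RF^0(j)+q_j\big(RF^1(j)-c\,\Delta F^1(j-1)\big).\tag{2}$$

**Claim 2.** *For every $j$,*

$$\begin{aligned}\Delta Q(j)\ge{}&(1-q_j)\big[(1-r_j)\Delta F^0(j)+r_{j+1}\Delta F^0(j+1)\big]\\&+q_j\big[c\,\Delta F^1(j-1)+(1-r_j-c+\beta_jc)\Delta F^1(j)+r_{j+1}\Delta F^1(j+1)\big]\\&+3U\beta_jc\,q_j .\end{aligned}\tag{3}$$

*Proof:* Differencing (2) gives

$$\begin{aligned}\Delta Q(j)={}&(1-q_j)\Delta RF^0(j)+q_j\Delta RF^1(j)+(q_j-q_{j+1})\,(RF^0-RF^1)(j+1)\\&+cq_j\Delta F^1(j-1)-cq_{j+1}\Delta F^1(j).\end{aligned}$$

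The operator $R$ takes convex combinations, so Claim 1 gives $RF^0-RF^1\ge|V|=3Uc$. Now substitute (1) and $q_{j+1}=(1-\beta_j)q_j$. ■

*Proof of Lemma 1:* Since $c\le1/3$ and $r_j\le1/9$, all coefficients in (3) are nonnegative. After the last round, $W$ does not depend on the rung. By backward induction, every $Q$ and every $W$ is nondecreasing in the rung. This gives $m_t\ge3U$, and condition 2 gives $m_t\le3U+M$.

In an open round with $j\le0$ we have $q_j=1$. By Claim 1, equation (2) and $\Delta F^1\ge0$,

$$Q(h,j,a,\emptyset)=RF^\emptyset(j)\ge RF^1(j)+|V|\ge Q(h,j,a,V)+|V|.$$

Hence $\eta_t\ge|V_t|$. ■

*Proof of Lemma 2:* Let $E_t$ denote expectation given everything the employee has seen and done up to and including her choice in round $t$. Apply the notation above to that choice, with $j=j_t$. Since $W(h_t,j+1)\ge Q(j+1)$ and $W(h_t,j)=Q(j)+\eta_t$,

$$m_t+\eta_t\ge3U+\Delta Q(j).$$

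The five coefficients of the differences $\Delta F$ in (3) sum to $1-r_j+r_{j+1}+\beta_jcq_j$, which is at most $1+\beta_jcq_j$. So $3U+\Delta Q(j)$ is at least the same combination of the five quantities $3U+\Delta F$.

These quantities are the conditional expectations of $m_{t+1}$ in the five possible outcomes of the round. If she is not inspected, she stays or moves up. If she is inspected, she moves down, stays or moves up. Dividing each coefficient by the probability of its outcome gives

$$m_t+\eta_t\ge E_t[w\,m_{t+1}],\qquad w=\begin{cases}r_{j+1}/r_j&\text{if she moves up,}\\[2pt]1+\dfrac{\beta_jc}{1-r_j-c}&\text{if she is inspected and stays,}\\[6pt]1&\text{otherwise.}\end{cases}$$

An outcome of probability zero has coefficient zero and is omitted. Since $m_t\ge3U$, Jensen's inequality gives

$$\ln m_t+\frac{\eta_t}{3U}\ge\ln(m_t+\eta_t)\ge E_t\ln w+E_t\ln m_{t+1}.$$

The number $y=c/(1-r_j-c)$ lies in $[0,1]$, so concavity gives $\ln(1+\beta_jy)\ge y\ln(1+\beta_j)$. Therefore

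$$E_t\ln w\ge q_jc\,\ln(1+\beta_j)-r_j\ln\frac{r_j}{r_{j+1}} .$$

Here $q_jc$ is the probability of moving down and $r_j$ is the probability of moving up. We have $\beta_j=\beta$ for $1\le j\le J$, and $\beta_j\ge0$ always. Also, $\ln(r_j/r_{j+1})$ equals $\alpha$ for $0\le j<J$ and $0$ otherwise. Taking expectations completes the proof. ■

### B. Counting Moves

Let $P_j$ and $D_j$ be the expected numbers of moves up from rung $j$ and down from rung $j$. The walk starts at $0$, and its crossings of each edge alternate in direction. Hence

$$D_{j+1}\le P_j\le D_{j+1}+1\quad(j\ge0),\qquad P_j\le D_{j+1}\quad(j<0).\tag{4}$$

From $\ell\ge1$ we get $\beta\le1/4$ and $\alpha\ge3\beta/4$. It follows that

$$J\le7\ell^2,\qquad\alpha J\le\tfrac54\ell,\qquad\beta^2J\le\tfrac13+\tfrac1{16}.\tag{5}$$

*Proof of Lemma 3:* Let $v_j$ be the expected number of violations committed on rung $j$ in open rounds. The inspection coin is independent of her choice, so $D_j=x_jv_j/(3U)$.

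Let $j\ge1$ and $i=[j-1]_J$, so that $[j]_{J+1}=i+1$. Using $-\ln(1-\beta)\le\beta+\beta^2$ and (5), in round $t$ we have

$$\frac{r_{j-1}}{x_j}=\frac{\epsilon_t}9\cdot\frac{e^{-\alpha i}}{(1-\beta)^{i+1}}\le\frac{\epsilon_t}9\cdot\frac43\,e^{2\beta^2J}\le\frac{\epsilon_t}3 .$$

By (4),

$$v_j\le\frac{3UP_{j-1}}{x_j}\le U\,E\sum_t\epsilon_t\mathbf 1\{j_t=j-1\}.$$

In an open round nothing is missed on rungs $j\le0$. Summing over $j\ge1$ proves the lemma. ■

*Proof of Lemma 4:* Suppose the employee is selfish, and let $D=\sum_{j=1}^JD_j$. By (4), $\sum_{j=0}^{J-1}P_j\le D+J$. Summing Lemma 2 over $t$ and using Lemma 1,

$$\ln(1+\beta)\,D-\alpha(D+J)\le\ln\Big(1+\frac M{3U}\Big)+\frac\eta{3U}.$$

Since $\ln(1+\beta)-\alpha\ge\beta^2/2=1/(32\ell^2)$, this and (5) give

$$D\le32\ell^2\Big(\ln\Big(1+\frac MU\Big)+\frac\eta{3U}+\frac54\ell\Big).$$

By Lemma 1, $\sum_{j\le0}D_j\le\eta/(3U)$. For an honest employee every $D_j$ is zero, so both bounds hold for her too. Using (4), (5) and $1\le\ell\le\ln T\le\Lambda$,

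$$\sum_{j<J}P_j\le D+\frac\eta{3U}+J\le32\ell^2\Lambda+40\ell^3+7\ell^2\le79\Lambda\ell^2 .$$

In round $t$ she moves up with probability $r_{j_t}\ge\epsilon_tx_{j_t}/9$, because $1-\beta\le e^{-\alpha}$. Multiplying the last display by $9$ proves the lemma. ■

*Proof of Theorem 1:* Lemma 3 bounds $\mathsf{Miss}$. We have $\mathsf{Insp}=U\,E\sum_tx_{j_t}$. Lemma 4 bounds the terms with $j_t<J$. For $j\ge J$ we have $x_j\le e^{-\alpha J}\le\xi$. ■

### C. Sharing the Budget

*Proof of Theorem 3:* Fix the strategies of all employees. The messages to employee $i$ depend only on her own rung and on the selections of employees $1,\dots,i-1$. By induction on $i$, the entire play of those earlier employees is a function of $\omega$, their private randomness and their ladder coins.

Add that randomness and those coins to $\omega$. The tolerances of employee $i$ and her open rounds are then functions of the state of the world, and her own ladder coins are independent of it. So she is in the setting of Section V.

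If she is honest or selfish, Lemma 4 and $\xi=1/T$ give

$$E\sum_t\epsilon_{i,t}\,x_{j_{i,t}}\le711\Lambda\ln^2T+1\le Z,\tag{6}$$

where $j_{i,t}$ is her rung. Since $\epsilon_{i,t}\ge\epsilon$, she has $\mathsf{Insp}\le UZ/\epsilon$.

In a closed round $\epsilon_{i,t}=1$, and at most $U$ violations are missed. Together with Lemma 3, this shows that every employee has

$$\mathsf{Miss}\le2U\,E\sum_t\epsilon_{i,t}.\tag{7}$$

Fix a round $t$. Let $y_i$ indicate that employee $i$ is selected and is not Byzantine. Put

$$\phi_i=\min\{1,\epsilon\lambda^{y_1+\dots+y_{i-1}}\}.$$

Then $\phi_1=\epsilon$, $\phi_i\le\epsilon_{i,t}\le\lambda^b\phi_{n+1}$ and $\phi_{i+1}-\phi_i\le(\lambda-1)y_i\phi_i$. Telescoping gives

$$\epsilon_{i,t}\le\lambda^b\Big(\epsilon+(\lambda-1)\sum_{i'=1}^ny_{i'}\,\epsilon_{i',t}\Big).$$

Each selection uses a fresh coin. So $E[y_{i'}\epsilon_{i',t}]=E[x_{j_{i',t}}\epsilon_{i',t}]$ whenever $i'$ is not Byzantine. Sum over $t$, apply (6), and substitute into (7). ■

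### D. Lower Bounds

*Proof of Lemma 5:* Let

$$H=\lfloor T/k\rfloor,\qquad L=\min\{H,\lfloor1/(32\epsilon)\rfloor\},\qquad N=\lfloor H/L\rfloor .$$

Then $N\ge1$ and $T\le4kNL$. Divide time into $k$ phases of $H$ rounds, adding any leftover rounds to the last phase. Each phase begins with $N$ blocks of $L$ rounds.

At the start of phase $i$, the employee privately learns $\tau_i$. These variables are independent and uniform on $\{0,\dots,N\}$. Her *score* in phase $i$ is the number of violations missed in its first $\tau_i$ blocks, minus the number caught anywhere in the phase. Let

$$u=\sum_{i=1}^k(12T)^{k-i}\,\mathrm{score}_i .$$

Condition 1 holds, and the range is at most $2UT(12T)^{k-1}\le U(12T)^k$. The phases after $i$ together have range at most $(12T)^{k-i}U/6$. Fix an optimal strategy. Conditional on any value of $\tau_i$, no deviation that starts in phase $i$ can raise that phase's expected score by more than $U/6$.

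Fix a phase. Let $G(\tau)$ and $I(\tau)$ be its expected score and expected number of inspections given $\tau_i=\tau$. She can comply throughout, so $G(0)\ge-U/6$.

On learning $\tau+1$, she can deviate as follows. She draws a uniformly random round $t^*$ of block $\tau+1$. She acts and sends messages as if she had learned $\tau$, up to her choice of violations in round $t^*$. In that round she violates on all tasks, and afterward she complies.

Because $\tau_i$ is independent of the past, play up to and including the choice of $S_{t^*}$ has the same law as when $\tau_i=\tau$. In that imitated play, rounds after block $\tau$ contribute nothing positive. So her expected score before $t^*$ is at least $G(\tau)$. Round $t^*$ adds $U-2|S_{t^*}|$, whose expectation is at least $U-2I(\tau)/L$. Hence

$$G(\tau+1)\ge G(\tau)+\frac56U-\frac{2I(\tau)}L .$$

Let $\bar G$ and $\bar I$ be the averages over $\tau$. Summing and then averaging,

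$$\bar G\ge-\frac U6+\frac5{12}NU-\frac{2(N+1)}L\bar I\ge\frac{NU}4-\frac{4N}L\bar I .$$

A score is at most the number of missed violations. Adding the phases gives

$$\mathsf{Miss}\ge\frac{kNU}4-\frac{4N}L\,\mathsf{Insp}.$$

Suppose $\mathsf{Miss}\le\epsilon UT$. Then $\mathsf{Miss}\le4\epsilon L\cdot kNU\le kNU/8$, so $\mathsf{Insp}\ge kUL/32$. Finally, $kL\ge\frac12\min\{T,k/(32\epsilon)\}$. ■

*Proof of Theorem 2:* The employee's decision problems here are finite, so optimal strategies exist. If $\eta\le kU$, Lemma 5 gives the theorem. Assume therefore that $\eta>kU\ge U$. Let $L=\max\{1,\lceil4I/U\rceil\}$. If $L>T$, then $I>UT/4$ and we are done.

Otherwise form $N=\lfloor T/L\rfloor$ blocks of $L$ rounds. For $0\le\tau\le N$, let the utility of *type $\tau$* be the number of violations missed in the first $\tau$ blocks, minus the number caught in the whole game. It satisfies condition 1 and has range at most $2UT$. Let $G(\tau)$ be its optimal value, so that $G(0)=0$.

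Put $\pi=\min\{1,\eta/(UL)\}$. For $\tau<N$, consider the following behavior. In the first $\tau$ blocks, play optimally for type $\tau$. In each round of block $\tau+1$, independently, violate on all tasks with probability $\pi$ and otherwise comply. Afterward, comply.

The first $\tau$ blocks yield at least $G(\tau)$, and the next block costs type $\tau$ at most $\pi UL\le\eta$. So this behavior is $(M,\eta)$-selfish, and it draws at most $I$ inspections in expectation. Type $\tau+1$ can use the same behavior. Her coin in round $t$ is independent of $S_t$, so

$$G(\tau+1)\ge G(\tau)+\pi(UL-2I)\ge G(\tau)+\pi UL/2 .$$

An optimal employee of type $N$ has $\mathsf{Miss}\ge G(N)$. Thus $\epsilon UT\ge N\pi UL/2\ge\pi UT/4$. It follows that $\pi\le4\epsilon<1$, and so $L\ge\eta/(4\epsilon U)\ge8$. Then $4I/U\ge L-1\ge L/2$, which gives

$$I\ge\frac\eta{32\epsilon}\ge\frac{kU+\eta}{64\epsilon}.\qquad■$$

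*Proof of Proposition 1:* For part 1, consider one task in one round. Either it is inspected with probability at least $1/2$, or she violates on it and is missed with probability more than $1/2$.

For part 2, consider the behavior that violates on all tasks with probability $\pi$, independently in each round, and otherwise complies. It has $\mathsf{Caught}=\pi\,\mathsf{Insp}$. The regret relative to inspecting nothing is

$$C\cdot\mathsf{Insp}-(pR_{ext}-R_{int})\,\mathsf{Caught}\ge C\cdot\mathsf{Insp}/2 .$$

So this behavior draws at most $2\mathcal R/C$ inspections and earns her at least $\pi(UT-4\mathcal R/C)$. Her optimal strategy earns at least as much, and its expected utility is at most its $\mathsf{Miss}$. ■

### E. The Optimal Loss

*Proof of Corollary 1:* For the upper bound, apply Theorem 1 with $\xi=\Lambda/T$ and $\epsilon=\sqrt{\Lambda/T}\,\ln(T/\Lambda)$. This tolerance is at most $2/e$.

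For the lower bound, let $\Lambda'=k+\eta/U$, with $k$ as in Theorem 2. Then $\Lambda'\le\Lambda\le T$ and $\Lambda'=\Omega(\Lambda/\ln T)$. Apply Theorem 2 with $\epsilon=\frac1{32}\sqrt{\Lambda'/T}$. In the worst case, either $\mathsf{Miss}$ or $\mathsf{Insp}$ is $\Omega(U\sqrt{T\Lambda'})$. ■

*Proof of Theorem 4:* For the upper bound, note that $Z=O(\ln^3T)$. Run $\mathsf{SHARED}$ with $\epsilon=\min\{1,\sqrt{Z/T}\}$. Then

$$\ln\lambda\le\frac{\ln T}B\le\frac1{b+1},$$

so $\lambda^b\le e$ and $\lambda-1\le2(\ln T)/B$. By Theorem 3, every employee has $\mathsf{Miss}=\tilde O(U(\sqrt T+n/B))$, and every honest or selfish employee has $\mathsf{Insp}=\tilde O(U\sqrt T)$. Both quantities are also at most $UT$. The inspections and caught violations of a Byzantine employee cost at most $(C+R_{int})UT$. Adding these bounds proves the upper bound.

For the lower bound, let $b$ employees violate on every task. Each such task costs $C+R_{int}$ if it is inspected and $pR_{ext}\ge C+R_{int}$ if it is not. This gives the first term.

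Let the other $n'=n-b\ge n/2$ employees be independent copies of the employee in Lemma 5, with $k=1$ and a tolerance $\epsilon$ chosen below. The game among them is finite, so it has a Nash equilibrium. From the viewpoint of any one of them, the defender and the other employees together form a single mechanism whose randomness is independent of her signal. Lemma 5 therefore applies to each.

With $\epsilon=1/(32\sqrt T)$, each of them causes loss $\Omega(U\sqrt T)$. If $n'\le128B$, this suffices.

If $n'>128B$, we may instead take $\epsilon=\min\{1/32,\ n'/(8192BT)\}$. The budget implies that at least half of these employees have $\mathsf{Insp}\le2BUT/n'$. This is less than both $UT/64$ and $U/(2048\epsilon)$. By Lemma 5, each of them has

$$\mathsf{Miss}>\epsilon UT=\Omega\big(U\min\{T,n/B\}\big).$$

The larger of the two bounds gives the second term. ■
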